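# Feedback Loops Identify Causal Effects under Hidden Confounding at Any Sampling Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclic causal models for longitudinal data are motivated by feedback that acts between visits, but their identification theory usually rests on causal sufficiency and non-Gaussian errors. We show that the feedback itself can replace both assumptions. We study linear continuous-time networks in which each edge acts at one lag. There may be any finite number of hidden variables, and the noise may be Gaussian and correlated. Decay rates are assumed distinct and lags rationally independent, as holds for almost every parameter. If a measured variable lies on or downstream of a directed cycle, then autocovariances sampled at any fixed interval determine its total and direct effects on every other measured variable, including the coefficient and lag of each edge. The cycle may be entirely hidden and may itself confound the effect. The same data determine all hidden common causes on or downstream of cycles, and the graph among them. The condition is sharp: a variable with no cycle among its ancestors can have generically unidentifiable effects. Posterior consistency follows with an unknown number of hidden variables. The proof combines point counting in o-minimal structures with a phase identity that recovers the spectrum under a change of gain at any variable.

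## 1 INTRODUCTION

When variables influence one another faster than they are measured, a longitudinal study records only the accumulated result. Jin et al. [2025] model this with a cyclic contemporaneous graph. Maadi and Cripps [2026] add the restriction that each ordered pair has at most one active lag, and use it to regularise Bayesian lag selection. Both rely on independent non-Gaussian errors and causal sufficiency. Because hidden common causes are likely in their health panel, Maadi and Cripps decline to read their edges as definitive causal claims. This leaves the underlying question open: can coarse observations of a few variables reveal the fast mechanism when the rest of the system is unobserved?

The two obstacles have mostly been studied separately. Sampling aliases the parameters of continuous-time linear systems [Phillips, 1973, Hansen and Sargent, 1983] and can conceal delayed influences [Barnett and Seth, 2017]. Butler et al. [2026] ask whether causal discovery has an analogue of the Nyquist rate. For subsampled first-order autoregressions without hidden processes, non-Gaussianity restores identification [Gong et al., 2015, Tank et al., 2019]. Reiter [2026] also studies effect identification from temporally incomplete observations.

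With hidden processes, Geiger et al. [2015] and Salehkaleybar et al. [2018] assume measurement at the causal time step and restrict the hidden part. For static non-Gaussian models with arbitrary hidden variables and cycles, Dai et al. [2026] characterise an equivalence class. Among delay models, Küchler and Sørensen [2013] assume identifiability of the sampled scalar equation, and Boussard et al. [2026] treat fully observed systems with known lags.

We know of no earlier result that allows an unknown hidden network, an arbitrary sampling interval and Gaussian noise together (Table 1, Appendix A). We obtain one by imposing the single-lag restriction on the continuous-time mechanism. The paper has three main results.

1. **Identification of measured effects** (Section 3.1; Theorem 1). One directed cycle among the ancestors of a measured variable identifies its effects at every sampling interval. No exclusion restriction on the cycle is needed.
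2. **Recovery of hidden common causes** (Sections 3.2–3.4; Theorem 2, Corollary 1). Hidden common causes on or downstream of cycles are identified together with their graph, and the posterior is consistent for these targets.
3. **Necessity of feedback** (Section 4; Theorem 3). No weaker condition on the ancestors of a variable guarantees identification of its effects.

## 2 LONGITUDINAL DELAY MODEL

A *network* $\mathcal N$ has a finite directed graph on a set $V$ of variables, with self-loops allowed, and obeys

$$
dY_q(t)=\Big[-d_qY_q(t)+\sum_{p\to q}a_{qp}\,Y_p(t-\tau_{qp})\Big]dt+dL_q(t),\qquad q\in V. \tag{1}
$$

Here $d_q>0$ is a decay rate, and each edge has one coefficient $a_{qp}\ne0$ and one lag $\tau_{qp}>0$. The noise $L$ is a centred square-integrable Lévy process with covariance $\Sigma$ per unit time. We require only that $\Sigma_{qq}>0$ for all $q$.

The variables in $O\subseteq V$ are measured at multiples of an interval $\Delta>0$, which may exceed every lag. The others are *hidden*. We discard variables with no directed path to $O$. Paths have no repeated vertices, walks may have them, and both may consist of a single vertex.

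Put $A_{qp}(s)=a_{qp}e^{-\tau_{qp}s}$ on edges and $0$ elsewhere, and let

$$
\Lambda=\operatorname{diag}(s+d_q),\qquad D=\Lambda-A,\qquad G=D^{-1}.
$$

**Assumption 1 (Stability)** *$\det D(s)\neq0$ whenever $\operatorname{Re}s\ge0$.*

**Assumption 2 (Distinct Time Scales)** *The decay rates are distinct, and the lags are linearly independent over $\mathbb Q$.*

A network satisfying both assumptions is *admissible*. For every graph, Assumption 2 excludes a Lebesgue-null set and places no condition on the coefficients.

Write $M^*(s)=M(-s)^\top$. Equation (1) has a stationary solution [Basse-O'Connor et al., 2019], whose measured autocovariance is

$$
C(h)=\mathbb E\,Y_O(t+h)Y_O(t)^\top=\frac1{2\pi i}\int_{i\mathbb R}e^{hs}S(s)\,ds,\qquad S=G_{OV}\,\Sigma\,G_{OV}^*. \tag{2}
$$

**Causal targets.** The *total effect* of $o$ on $o'$ is $T_{o'o}=G_{o'o}/G_{oo}$. This is the transfer function from $Y_o$ to $Y_{o'}$ when the equation for $Y_o$ is replaced by a prescribed input. It determines the whole interventional response curve.

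For $U\subseteq V$, let $R=(G_{UU})^{-1}$. The *direct effect relative to $U$* is $H^U_{kl}=-R_{kl}/R_{kk}$ for $k\ne l$, as in Gonçalves and Warnick [2008]. Since $R$ is a Schur complement of $D$, the entry $-R_{kl}$ sums over walks from $l$ to $k$ with no interior vertex in $U$. Under Assumption 2 it is nonzero exactly when such a walk exists (Appendix C). These nonzero entries define the *graph relative to $U$*.

**The identification problem.** Two networks with the same measured set are *$\Delta$-equivalent* if $C(n\Delta)=C'(n\Delta)$ for all sufficiently large integers $n$. They may differ in graph, noise law and number of hidden variables. Primes on model quantities refer to the second network.

## 3 MAIN RESULTS

### 3.1 EFFECTS AMONG MEASURED VARIABLES

**Definition 1 (Driven Variable)** *A variable is* driven *if it lies on a directed cycle or can be reached from one. A lagged self-loop counts as a cycle. The decay term $-d_qY_q(t)$ does not.*

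**Theorem 1 (Identification at Any Sampling Interval)** *Let $\Delta>0$, and let $\mathcal N,\mathcal N'$ be admissible and $\Delta$-equivalent. If $o\in O$ is driven in $\mathcal N$, then it is driven in $\mathcal N'$, and for every $o'\in O\setminus\{o\}$,*

$$
T_{o'o}=T'_{o'o},\qquad H^O_{o'o}=H'^{\,O}_{o'o},\qquad A_{o'o}=A'_{o'o}.
$$

*In particular, the edge $o\to o'$ is absent from both networks, or present in both with the same coefficient and lag.*

*Proof.* See Appendix D. □

If every measured variable is driven, the theorem identifies the entire graph relative to $O$, cycles included. Only one network is assumed to contain feedback, so the sampled covariances also determine where the theorem applies.

### 3.2 HIDDEN COMMON CAUSES

**Definition 2 (Hidden Common Cause)** *A hidden variable is a* common cause *if it has paths to two distinct measured variables that share only their first vertex. Let $K$ consist of $O$ and all hidden common causes, and let $K_0$ be its driven members.*

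**Theorem 2 (Recovery of Hidden Structure)** *Let $\mathcal N,\mathcal N'$ be admissible and $\Delta$-equivalent.*

(a) *There is a bijection $K_0\to K_0'$ that fixes the measured variables and preserves the graph relative to $K$. Identifying variables through it, there are nonzero functions $\eta_k(s)$, equal to $1$ for measured $k$, such that*

$$
H'^{\,K'}_{kl}=\eta_k^{-1}H^K_{kl}\,\eta_l\qquad(k\ne l\text{ in }K_0).
$$

(b) *Suppose also that in both networks every driven hidden variable is a common cause. Then the driven subnetworks have the same graph and decay rates, and*

$$
a'_{kl}=c_ka_{kl}/c_l,\qquad \tau'_{kl}=\tau_{kl}+\theta_k-\theta_l
$$

*for real $c_k\ne0$ and $\theta_k$, with $c_k=1$ and $\theta_k=0$ for measured $k$.*

*Proof.* See Appendix D. □

The ambiguity in (b) is the choice of a unit and a time origin for each hidden variable. Two measured variables can therefore determine an arbitrarily large hidden network.

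**Remark 1 (Robustness)** *Only large $n$ enter the definition of $\Delta$-equivalence. Both theorems therefore allow stationary measurement error that has finite memory and is uncorrelated with $Y$. They also allow unit-specific intercepts uncorrelated with $Y$, whose covariance is the limit of the observed autocovariances. The proofs of Theorems 1 and 2(a) apply unchanged to finitely many lags per pair, treated as parallel edges satisfying Assumption 2.*

### 3.3 FROM SAMPLES TO GAINS

Both theorems rest on three lemmas. The first limits what sampling can erase.

**Lemma 1 (Finite Remainder)** *If two admissible networks are $\Delta$-equivalent, each entry of $S-S'$ is a finite sum $\sum_\gamma r_\gamma(s)e^{-\gamma s}$ with rational functions $r_\gamma$.*

*Proof sketch; full proof in Appendix B.* Otherwise the entry has a chain of poles with polynomially many distinct real parts up to a given height. To vanish from the samples, each must be aliased with another pole. Point counting and the Ax–Schanuel theorem show that there are too few such coincidences. □

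The second lemma extracts information about systems that were never observed. Insert a formal *gain* $z_v$ at each variable, put $Z=\operatorname{diag}(z_v)$, and define

$$
G(z)=(\Lambda-ZA)^{-1}Z,\qquad S(z)=G_{OV}(z)\,\Sigma\,G_{OV}(z)^*, \tag{3}
$$

where $*$ also sends $z_v$ to $1/z_v$. Setting all gains to $1$ gives the original network. Setting $z_v=0$ in $G(z)$ deletes $v$. Expanding at $s=\infty$ gives $S_{oo'}=\sum_\gamma c_\gamma(s)e^{-\gamma s}$, with each $c_\gamma$ a formal power series in $1/s$.

**Lemma 2 (Gain Recovery)** *In an admissible network, each nonzero $c_\gamma$ satisfies*

$$
\frac{c_\gamma(-s)}{c_\gamma(s)}=\prod_v\Big(\frac{d_v+s}{d_v-s}\Big)^{\nu_v(\gamma)} \tag{4}
$$

*for a unique integer vector $\nu(\gamma)$, and $S_{oo'}(z)=\sum_\gamma c_\gamma(s)e^{-\gamma s}z^{\nu(\gamma)}$.*

Thus the spectrum determines its own dependence on every gain, including those at hidden variables. Each variable is recognised by its decay rate, which we call its *label*. When comparing networks, we use one gain for each label occurring in either. Write $x\parallel y$ if all $2\times2$ minors of $(x,y)$ vanish.

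**Lemma 3 (Loop Columns)** *Let two admissible networks be $\Delta$-equivalent. They have the same labels on cycles, and each such label $u$ satisfies*

$$
G_{Ou}(z)\parallel G'_{Ou}(z),\qquad G_{uu}(z)=G'_{uu}(z).
$$

*Proof sketch; full proofs of Lemmas 2 and 3 in Appendix C.* Going around a cycle repeatedly reproduces the response to $u$ at every positive degree in $z_u$. By Lemma 1, sampling can alter only finitely many of these copies. □

Appendix D then sets gains to zero to separate the routes from a cycle to the measured variables.

### 3.4 POSTERIOR CONSISTENCY

Let $L$ be Brownian motion. Consider a prior $\Pi$ that draws a finite graph, with any number of hidden variables, and then draws stable parameters from a density. The data $\mathcal D_J$ consist of a fixed number of independent stationary units, each measured at $\Delta,\dots,J\Delta$.

**Corollary 1 (Edge-and-Lag Consistency)** *Let $B$ be a Borel set of networks whose membership depends only on quantities identified by Theorems 1 and 2(a). For $\Pi$-almost every true network $\mathcal N$,*

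$$
\Pi(B\mid\mathcal D_J)\to\mathbf 1_B(\mathcal N)\quad\text{almost surely as }J\to\infty.
$$

*Proof.* See Appendix E. □

For example, $B$ can be the event that $o$ is driven and has an edge to $o'\ne o$ with lag in a given interval.

## 4 THE ROLE OF FEEDBACK

### 4.1 A CONFOUNDING LOOP

Let $O=\{1,2\}$, with an edge $1\to2$. Add a hidden variable $u$ with a self-loop and edges to both measured variables. Lemma 3 identifies

$$
\frac{G_{2u}(z)}{G_{1u}(z)}=\frac{z_2}{s+d_2}\Big[A_{21}+\frac{(s+d_1)A_{2u}}{z_1A_{1u}}\Big].
$$

At unit gains this is an instrumental-variable ratio, biased by the edge $u\to2$. The effect and the bias have different degrees in $z_1$, so they can be separated. This is why the cycle needs no exclusion restriction.

### 4.2 NECESSITY

**Theorem 3 (Failure without Feedback)** *Let $\mathcal N_0$ be any admissible acyclic network, let $o$ be one of its measured variables, and let $\Delta>0$. One can attach hidden mediators and a measured outcome $o'$ downstream of $o$ with the following property. For almost every choice of the new coefficients, the enlarged network belongs to a continuum of admissible networks that share $C(n\Delta)$ for all $n\in\mathbb Z$ and have pairwise different effects $T_{o'o}$.*

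*Proof.* See Appendix E. □

With Gaussian noise these networks have identical sampled laws. Together, Theorems 1 and 3 give a dichotomy. Given the ancestors of a measured variable, its effects are identifiable in every admissible completion of the network **if and only if** those ancestors contain a directed cycle.

## 5 CONCLUSION

For linear networks with one lag per edge, upstream feedback identifies causal effects without causal sufficiency, non-Gaussianity or a minimum sampling rate. It also identifies the hidden common causes that the feedback reaches.

The results concern the mechanism (1) and do not validate a contemporaneous matrix fitted in discrete time. Both compared networks must satisfy Assumption 2, which excludes instantaneous edges and lags on a common grid. We prove no convergence rate. The argument uses rapidly decaying modes, so estimation may be badly conditioned when $\Delta$ is large or the hidden network is deep. Quantifying that cost remains open.

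# Supplementary Material

## A EXTENDED LITERATURE COMPARISON

Table 1: Settings of the closest results.

| Work | Hidden processes | Observation scheme | Source of identification |
|---|---|---|---|
| Jin et al. [2025], Maadi and Cripps [2026] | none | model's time step | non-Gaussianity, instruments |
| Gong et al. [2015], Tank et al. [2019] | none | subsampled | non-Gaussianity |
| Geiger et al. [2015] | no more than measured | causal time step | non-Gaussianity, genericity |
| Salehkaleybar et al. [2018] | acyclic hidden part | causal time step | noise ratio, graph conditions |
| Boussard et al. [2026] | none | grid resolving the lags | known lags, sparsity |
| **This paper** | **arbitrary finite network** | **any fixed interval** | **feedback, distinct time scales** |

Several tools are borrowed. The expansion over pairs of walks is the trek rule of Wright [1934]. Separating walks by rationally independent lengths is the device of Gutkin and Smilansky [2001] for quantum graphs. Lemma 5 is a version of the classical root-chain asymptotics [Bellman and Cooke, 1963]. Combining the counting theorem of Pila and Wilkie [2006] with functional transcendence follows Pila and Zannier [2008].

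## B THE FINITE REMAINDER

We use two published results.

**Counting theorem** [Habegger and Pila, 2016, Corollary 7.2]. *Let $W\subseteq\mathbb R^M\times\mathbb R$ be definable in an o-minimal expansion of the real field, and let $\varepsilon>0$. There is $c$ such that the following holds for all $T\ge1$. If the points $(x,\sigma)\in W$ with $x\in\mathbb Z^M$ and $\|x\|_\infty\le T$ have more than $cT^\varepsilon$ distinct values of $\sigma$, then $W$ contains a continuous definable path along which $x$ is semialgebraic and $\sigma$ is nonconstant.*

**Ax–Schanuel theorem** [Ax, 1971]. *Let $f_1,\dots,f_N$, $N\geq1$, be complex-valued analytic functions on an interval, linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(f_1,\dots,f_N,e^{f_1},\dots,e^{f_N})$ has transcendence degree at least $N+1$ over $\mathbb C$.*

We apply the first result in $\mathbb R_{\mathrm{an},\exp}$. This structure is o-minimal and has definable choice, and its definable functions of one variable are piecewise analytic [van den Dries and Miller, 1994].

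**Notation.** Rescale time so that $\Delta=1$. Lemma 1 is trivial if neither network has an edge. Otherwise, let $\gamma_1,\dots,\gamma_r$ be a basis of the additive group generated by the lags of both networks. The substitution $X_j=e^{-\gamma_js}$ embeds the unique factorisation domain

$$
\mathcal R=\mathbb C[X_1^{\pm1},\dots,X_r^{\pm1}][s]
$$

in the entire functions. Let $\Psi=\det D\cdot\det D'\in\mathcal R$. It is monic in $s$, and every exponential $e^{-\gamma s}$ in it has $\gamma\ge0$. Its part with $\gamma=0$ is

$$
\Psi_0(s)=\prod_{v\in V}(s+d_v)\prod_{v\in V'}(s+d_v'),
$$

which has only real roots.

### B.1 ALIASED ZEROS ARE RARE

**Lemma 4 (Few Collisions)** *Consider pairs $(\lambda,k)\in\mathbb C\times(\mathbb Z\setminus\{0\})$ with $\Psi(\lambda)=\Psi(\lambda+2\pi ik)=0$ and $|\lambda|,|k|\le T$. For every $\varepsilon>0$, they give $O(T^\varepsilon)$ distinct values of $\operatorname{Re}\lambda$.*

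*Proof.* For real $k,\sigma,y$ and $n,m\in\mathbb R^r$, put

$$
\lambda=\sigma+iy,\qquad u_j=-\gamma_j\lambda+2\pi in_j,\qquad w_j=2\pi i(m_j-\gamma_jk).
$$

Let $W$ consist of the tuples $(k,n,m,\sigma)$ with $|k|\ge1$ for which some $y$ satisfies

$$
|\operatorname{Im}u_j|\le\pi,\quad |w_j|\le\pi\quad(1\le j\le r),\qquad \Psi(\lambda;e^{u})=\Psi(\lambda+2\pi ik;e^{u+w})=0.
$$

Here $\Psi(s;X)$ is evaluated as an element of $\mathcal R$. The imaginary parts of all exponents are bounded, so $W$ is definable. Each pair in the lemma gives a point of $W$ with integer $(k,n,m)$ of size $O(T)$, by choosing nearest integers.

Suppose the bound fails. The counting theorem gives a path in $W$ with $(k,n,m)$ semialgebraic and $\sigma$ nonconstant. Choose $y$ definably, and restrict to an interval on which all coordinates are analytic and $\sigma$ is still nonconstant.

Renumber so that $w_1,\dots,w_p$ is a maximal subset of the $w_j$ that is independent over $\mathbb Q$ modulo constants. For rational $q_j,q_j'$,

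$$
\operatorname{Re}\Big(\sum_jq_ju_j+\sum_{j\le p}q_j'w_j\Big)=-\sigma\sum_jq_j\gamma_j,
$$

which is nonconstant unless all $q_j$ vanish. Hence $u_1,\dots,u_r,w_1,\dots,w_p$ are independent modulo constants. By Ax–Schanuel,

$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(u,w,e^u,e^w)\ge r+p+1. \tag{5}
$$

On the other hand, $\mathbb F=\mathbb C(k,n,m,e^w)$ has transcendence degree at most $p+1$. Indeed, $k,n,m$ are algebraic functions of one parameter, and each $e^{w_j}$ is algebraic over $\mathbb C(e^{w_1},\dots,e^{w_p})$. Consider the resultant

$$
\Theta(X)=\operatorname{Res}_s\big(\Psi(s;X),\,\Psi(s+2\pi ik;e^wX)\big)\in\mathbb F[X^{\pm1}].
$$

Both polynomials are monic. Their coefficients involve only monomials $X^\alpha$ with $\sum_j\alpha_j\gamma_j\ge0$, with equality only for $\alpha=0$. On the span of these monomials, taking the constant term is a ring homomorphism. The constant term of $\Theta$ is therefore $\operatorname{Res}(\Psi_0(s),\Psi_0(s+2\pi ik))$. It is nonzero because $k$ is real and nonzero and $\Psi_0$ has real roots.

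Thus $\Theta\ne0$. But $\Theta(e^u)=0$, since the two polynomials then share the root $\lambda$. So $\mathbb F(e^u)$ has transcendence degree at most $r+p$. Finally, $\lambda$ is algebraic over $\mathbb C(e^u)$, and all $u_j,w_j$ lie in $\mathbb F(\lambda)$. This contradicts (5). □

### B.2 DELAY FACTORS HAVE MANY ZEROS

**Lemma 5 (Root Chain)** *Let $\psi\notin\mathbb C[s]$ be a monic factor of $\Psi$ in $\mathcal R$. There are $h,\beta>0$, a real $c$, and zeros $\lambda_n$ of $\psi$ for all large $n$, such that*

$$
|\lambda_n|=O(n),\qquad \operatorname{Re}\lambda_n=-h^{-1}\log n+c+O(n^{-\beta}).
$$

*Proof.* The smallest exponent $\gamma$ is additive under multiplication. It is $0$ for $\Psi$ and at most $0$ for the monic elements $\psi$ and $\Psi/\psi$, so it is $0$ for both. Hence

$$
s^{-m}\psi(s)=1+\sum c_{\gamma j}\,s^{-j}e^{-\gamma s},
$$

where $m=\deg_s\psi$, $1\le j\le m$, $\gamma\ge0$, and some nonzero term has $\gamma>0$. Let $h$ be the largest ratio $\gamma/j$ among nonzero terms. The polynomial $P(x)=1+\sum_{\gamma=hj}c_{\gamma j}x^j$ has a root $x_0\ne0$. Set

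$$
s_n=h^{-1}\big(2\pi in-\operatorname{Log}(2\pi inx_0/h)\big).
$$

For $s=s_n+\xi$ with $|\xi|\le1$, we have $e^{-hs}/s=x_0e^{-h\xi}(1+O(n^{-1}\log n))$. Each term with $\gamma<hj$ is $O(n^{\gamma/h-j})$. So for some $\varepsilon_0>0$, uniformly in $\xi$,

$$
s^{-m}\psi(s)=P(x_0e^{-h\xi})+O(n^{-\varepsilon_0}).
$$

The first term on the right has a zero of order at most $m$ at $\xi=0$. Rouché's theorem on $|\xi|=n^{-\beta}$, with $\beta=\varepsilon_0/(2m)$, gives a zero of $\psi$ within $n^{-\beta}$ of $s_n$. □

### B.3 PROOF OF LEMMA 1 (FINITE REMAINDER)

Write an entry $f$ of $S-S'$ in lowest terms over $\mathcal R$. Its denominator divides $\Psi\Psi^*$, so its irreducible factors can be taken monic in $s$. It suffices to show that they all lie in $\mathbb C[s]$. Suppose that one factor $\psi$ does not. Replacing $f$ by the transposed entry $f^*$ if necessary, we may assume $\psi\mid\Psi$.

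*Step 1: The chain consists of poles.* The numerator of $f$ is coprime to $\psi$. By Gauss's lemma, the ideal they generate contains a nonzero element of $\mathbb C[X^{\pm1}]$. That exponential sum has no zeros with sufficiently negative real part, because one term dominates there. Hence the zeros $\lambda_n$ of Lemma 5 are poles of $f$ for all large $n$.

*Step 2: Every such pole is aliased.* In each vertical strip, $f=O(|s|^{-2})$ at infinity and $f$ has finitely many poles. Shift the contour in (2) to a pole-free line $\operatorname{Re}s=-b$. For large integers $\ell$, this gives

$$
0=\sum_{-b<\operatorname{Re}\lambda<0}P_\lambda(\ell)e^{\lambda\ell}+O(e^{-b\ell}),
$$

where the sum is over poles and each $P_\lambda$ is a nonzero polynomial.

The generating function of the finite sum is therefore holomorphic in the disc of radius $e^b$. If some $e^\lambda$ occurred only once in the sum, that function would have a pole at $e^{-\lambda}$, inside the disc. As $b$ is arbitrary, each large $n$ has an integer $k_n\ne0$ such that $\lambda_n+2\pi ik_n$ is also a pole. By stability, $\Psi^*$ has no zeros in the left half-plane, so $\Psi(\lambda_n+2\pi ik_n)=0$.

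*Step 3: Counting.* The point $\lambda_n+2\pi ik_n$ has real part $O(\log n)$. It is thus a root of a monic polynomial of fixed degree whose coefficients are polynomially bounded in $n$. Hence $|k_n|$ is polynomially bounded in $n$.

Fix an integer $q>1/\beta$ and take $n=j^q$. By Lemma 5, the real parts of $\lambda_{j^q}$ are strictly decreasing for large $j$. The indices $j\le J$ therefore give $J-O(1)$ distinct real parts of collisions, all of size at most $J^{c'}$ for a constant $c'$. This contradicts Lemma 4 with $\varepsilon<1/c'$. □

## C GAIN RECOVERY

Let $\mathbb A$ be the integral domain of finite sums $\sum_\gamma b_\gamma e^{-\gamma s}$ with real $b_\gamma$ and $\gamma$. We work in the domain of formal Laurent series in $1/s$ over $\mathbb A[z^{\pm1}]$, and in its fraction field. Polynomials monic in $s$ are invertible there. Since the functions $s^je^{-\gamma s}$ are linearly independent, identities between our transfer functions are equivalent to identities between their expansions.

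The *weight* of a walk $w$ is

$$
\operatorname{wt}(w)=\prod_{\text{edges }e}a_ee^{-\tau_es}\prod_{\text{visits }v}\frac{z_v}{s+d_v}.
$$

By (3), $G_{qp}(z)$ is the sum of the weights of all walks from $p$ to $q$.

Under Assumption 2, the total lag of a walk determines how often it uses each edge. A path or simple cycle is the only walk with its starting vertex and edge counts. Its weight therefore cannot cancel in a sum over distinct walks from that vertex, with either formal or unit gains. We use this fact without further comment.

### C.1 PROOF OF LEMMA 2 (GAIN RECOVERY)

A *trek* to $(o,o')$ is a pair of walks $w:p\rightsquigarrow o$ and $w':p'\rightsquigarrow o'$ with $\Sigma_{pp'}\ne0$. Then

$$
S_{oo'}(z)=\sum_{(w,w')}\Sigma_{pp'}\operatorname{wt}(w)\operatorname{wt}(w')^*.
$$

Consider the treks whose total lags differ by a fixed $\gamma$, and suppose there is at least one. By Assumption 2, they share the vector $\phi$ of edge counts in $w$ minus edge counts in $w'$. This has two consequences.

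First, let $m_v$ and $m_v'$ count the visits of $w$ and $w'$ to $v$. Every visit except the final one is followed by an edge, so

$$
\nu_v:=m_v-m_v'=\mathbf 1_{v=o}-\mathbf 1_{v=o'}+\sum_{e\text{ leaving }v}\phi_e
$$

is the same for all these treks. They all carry the gain monomial $z^\nu$.

Second, their real coefficients have the same sign. The product of edge coefficients has sign $\prod_e\operatorname{sign}(a_e)^{\phi_e}$. The net inflow of $\phi$ at the vertices determines $\mathbf 1_p-\mathbf 1_{p'}$. So either all the treks have $p=p'$, in which case $\Sigma_{pp'}>0$, or they all have the same pair $(p,p')$.

Consequently, with positive constants $b_{w,w'}$,

$$
c_\gamma(s)=\pm\prod_v(d_v+s)^{-\nu_v}\sum_{(w,w')}b_{w,w'}\prod_v(d_v^2-s^2)^{-m_v'}.
$$

The last sum is even in $s$. It is nonzero because the finitely many treks with shortest $w'$ contribute leading terms of one sign. This proves (4), and shows that $c_\gamma\ne0$ whenever such a trek exists. Since the decay rates are positive and distinct, $\nu_v$ is the order of the rational function (4) at $s=-d_v$. □

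### C.2 PROOF OF LEMMA 3 (LOOP COLUMNS)

By Lemma 1, $c_\gamma=c'_\gamma$ for all but finitely many $\gamma$ in each entry. By Lemma 2, equal nonzero coefficients carry equal gain monomials. Thus $S(z)-S'(z)$ contains only finitely many monomials in $z$. Fix a label $u$, and let $S^{[j]}$ be the part of $S(z)$ of degree $j$ in $z_u$. Then

$$
S^{[j]}=S'^{[j]}\quad\text{for all large }j. \tag{6}
$$

Let $\rho$ be the total weight of the nontrivial closed walks from $u$ with no intermediate visit to $u$, counting $u$ once. Let $\alpha$ be the vector of total weights of walks from $u$ to $O$ that never return to $u$, omitting the initial visit. Then

$$
G_{uu}(z)=\frac{z_u}{(s+d_u)(1-\rho)},\qquad G_{Ou}(z)=\alpha\,G_{uu}(z). \tag{7}
$$

In a trek of degree $j\ge1$, the first walk visits $u$. Cutting it at its last visit gives $S^{[j]}=\alpha\beta_j$ for a row vector $\beta_j$. In a trek of degree $j+1$, the first walk visits $u$ at least twice. Removing the segment between its last two visits is a bijection onto pairs consisting of such a segment and a trek of degree $j$. Hence $S^{[j+1]}=\rho S^{[j]}$.

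Suppose $u$ lies on a cycle of $\mathcal N$, so that $\rho\ne0$. Let $\pi$ be a path from $u$ to $O$. The trek formed by the cycle followed by $\pi$, and by $\pi$ alone, has degree $1$. By Appendix C.1, $S^{[1]}\ne0$, and so $S^{[j]}\ne0$ for all $j\ge1$.

By (6), walks in $\mathcal N'$ visit the label $u$ repeatedly, so it lies on a cycle there too. Equation (6) then gives $\rho=\rho'$ and $\alpha\parallel\alpha'$. The lemma follows from (7) and symmetry. □

## D PROOFS OF THEOREMS 1 AND 2

Write $g_v(z)=G_{Ov}(z)$, and $g_v$ for its value at unit gains. Both are nonzero. Rows are indexed by the measured coordinates, whose labels are not assumed to agree between the networks.

**Step 1: Columns correspond to members of $K$.** By Menger's theorem, $v\in K$ if and only if, for every $b\ne v$, some path from $v$ to $O$ avoids $b$.

For any variable $u$, choose a path to $O$, and let $k$ be its last vertex that lies on every path from $u$ to $O$. Then $k\in K$. Indeed, a vertex $b\ne k$ meeting all paths from $k$ to $O$ would be a later vertex with the same property.

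Moreover, $k$ is the first vertex of $K$ on every walk from $u$ that meets $K$. Otherwise the walk reaches some $l\in K\setminus\{k\}$ before $k$ and can be continued to $O$ avoiding $k$. Call $k$ the *head* of $u$. Cutting walks at their first visit to $k$ gives $g_u(z)\parallel g_k(z)$.

For distinct $k,l\in K$, no single vertex separates $\{k,l\}$ from $O$. Menger's theorem gives disjoint paths $k\rightsquigarrow o$ and $l\rightsquigarrow o'$. No other pair of walks from $k$ and $l$ has the same combined edge counts. Hence $G_{ok}G_{o'l}-G_{o'k}G_{ol}\ne0$, that is,

$$
g_k\not\parallel g_l. \tag{8}
$$

Thus two columns of $G_{OV}(z)$ are parallel exactly when their variables have the same head.

**Step 2: Matching the driven columns.** Call a label $u$ *matched* if it belongs to a driven variable in each network and $g_u(z)\parallel g_u'(z)$. By Lemma 3, labels on cycles are matched. We claim that

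$$
\text{if }k\in K_0\text{ is reachable from some }l\in K_0\setminus\{k\},\text{ then the label of }k\text{ is matched.} \tag{9}
$$

We may assume that $k$ is not on a cycle. Choose a variable $u$ on a cycle that reaches $l$. Its head is not $k$, since otherwise $k$ would reach $l$ and lie on a cycle. Every walk visits $k$ at most once, so

$$
g_u(z)=x+z_ky,\qquad 0\ne y\parallel g_k(z),
$$

with $x,y$ free of $z_k$. By Step 1, $x\not\parallel y$.

Since $g_u'(z)$ is nonzero and parallel to $x+z_ky$, it must involve $z_k$. So the label of $k$ belongs to a descendant of $u$ in $\mathcal N'$. By Lemma 3 that variable is not on a cycle. Hence $g_u'(z)=x'+z_ky'$, with $x',y'$ free of $z_k$ and $0\ne y'\parallel g_k'(z)$. The coefficients of $z_k^2$ in the vanishing minors give $y\parallel y'$. This proves (9).

Every $k\in K_0$ is the head of a matched label. If (9) applies, this is immediate. If it does not, choose $u$ on a cycle that reaches $k$. The head of $u$ lies in $K_0$ and reaches $k$, so it equals $k$. Conversely, the head of any matched label lies in $K_0$.

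The same statements hold in $\mathcal N'$. By Step 1, two matched labels share a head in one network exactly when they do in the other. We obtain a bijection $k\mapsto\bar k$ from $K_0$ to $K_0'$ with

$$
g_k(z)\parallel g'_{\bar k}(z). \tag{10}
$$

At unit gains, write $g'_{\bar k}=\kappa_kg_k$ with $\kappa_k\neq0$.

**Step 3: Deleting a variable.** Fix distinct $k,l\in K_0$ and put $F_{kl}=G_{kl}/G_{kk}$. Set to zero the gains of all matched labels with head $k$, and set the remaining gains to $1$. Then $g_l(z)$ becomes

$$
g_l-F_{kl}\,g_k. \tag{11}
$$

To see this, first suppose that $l$ reaches $k$. By (9), $k$ is among the deleted variables. Every walk to $O$ through a deleted variable also passes through $k$. So exactly the walks through $k$ are removed, and cutting at the first visit shows that their total weight is $F_{kl}g_k$. If $l$ does not reach $k$, no walk is removed and $F_{kl}=0$.

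The same substitution turns $g'_{\bar l}(z)$ into $\kappa_lg_l-F'_{\bar k\bar l}\kappa_kg_k$. By (10), this vector is parallel to (11). Now (8) gives $F'_{\bar k\bar l}=F_{kl}\kappa_l/\kappa_k$. With $\eta_k=\kappa_kG_{kk}/G'_{\bar k\bar k}$, we conclude that

$$
G'_{\bar k\bar l}=\eta_k^{-1}G_{kl}\,\kappa_l\qquad\text{for all }k,l\in K_0. \tag{12}
$$

**Step 4: Measured variables are fixed.** A measured variable $o$ is driven exactly when $G_{ou}(z)\ne0$ for some $u$ on a cycle. By Lemma 3, the two networks have the same set $O_0$ of driven measured variables.

For $o\in O_0$, let $k\in K_0$ satisfy $\bar k=o$. The definition of $\kappa_l$ gives $G'_{o\bar l}=G_{ol}\kappa_l$. Comparing with (12) yields $G_{ol}=\eta_k^{-1}G_{kl}$ for all $l\in K_0$. The matrix $G_{K_0K_0}=s^{-1}(I+O(1/s))$ is invertible, so distinct rows cannot be proportional. Therefore $k=o$ and $\eta_o=1$. From now on we identify $k$ with $\bar k$, and write $\kappa,\eta$ for the corresponding diagonal matrices.

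**Step 5: Theorems 1 and 2(a).** For $o\in O_0$, the identity $g_o'=\kappa_og_o$ gives $T'_{o'o}=T_{o'o}$. The coefficient of $1/s$ in $T_{o'o}$ is $A_{o'o}$, so the edges agree.

No path leads from a driven variable to an undriven one. For any $U\subseteq V$ with driven part $U_0$, the matrix $G_{UU}$ is therefore block triangular, and the $U_0$ block of its inverse is $(G_{U_0U_0})^{-1}$. For $U_0=O_0$ and $U_0=K_0$, equation (12) gives

$$
(G'_{U_0U_0})^{-1}=\kappa^{-1}(G_{U_0U_0})^{-1}\eta.
$$

Dividing each row by its diagonal entry yields $H'_{kl}=\eta_k^{-1}H_{kl}\eta_l$. This proves Theorem 2(a). It also completes Theorem 1, because $\eta=1$ on $O_0$ and effects of driven variables on undriven ones vanish in both networks.

**Step 6: Theorem 2(b).** Now $K_0$ is the set of all driven variables. Each is its own head, so the bijection preserves labels. We have $G_{kk}=G'_{kk}$ by Lemma 3 if $k$ is on a cycle. Otherwise both equal $1/(s+d_k)$. Hence $\eta=\kappa$, and block triangularity gives

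$$
D'_{K_0K_0}=\kappa^{-1}D_{K_0K_0}\,\kappa.
$$

In particular the graphs agree, including self-loops. On an edge $l\to k$ with $l\ne k$,

$$
\kappa_l/\kappa_k=(a'_{kl}/a_{kl})\,e^{-(\tau'_{kl}-\tau_{kl})s}.
$$

Every driven variable has a path within $K_0$ to $O_0$, where $\kappa=1$. So $\kappa_k=c_k^{-1}e^{\theta_ks}$ for real $c_k\ne0$ and $\theta_k$, and the stated formulas follow. □

## E NECESSITY AND POSTERIOR CONSISTENCY

### E.1 PROOF OF THEOREM 3 (FAILURE WITHOUT FEEDBACK)

Add hidden variables $u_1,\dots,u_m,v_1,\dots,v_m$, the measured variable $o'$, and all edges $o\to u_i$, $u_i\to v_j$ and $v_j\to o'$. Give the new variables independent unit noise. Choose the new decay rates, and new lags in $(0,1)$, so that Assumption 2 holds. The graph is acyclic, so $\det D=\prod_v(s+d_v)$ and the network is stable. Every path has total lag at most a constant $h_0$ that does not depend on $m$.

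Fix all coefficients except $x=(a_{v_ju_i})\in\mathbb R^{m^2}$. Each entry of $S$ is a finite sum over treks, and each term has only simple poles in the left half-plane. Closing the contour in (2) gives

$$
C(h)=\sum_vM_v\,e^{-d_vh}\qquad(h>h_0).
$$

The matrices $M_v$, and $C(h)$ for each fixed $h$, are polynomial in $x$. Since $C(-h)=C(h)^\top$, the whole sampled sequence is determined by the polynomial map

$$
\Phi(x)=\big((M_v)_{v\in V},\ (C(n\Delta))_{0\le n\Delta\le h_0}\big).
$$

This map has at most $|O|^2(|V|+h_0/\Delta+1)=O(m)$ coordinates, which is fewer than $m^2$ for large $m$. Outside a proper algebraic set its rank is locally constant. By the constant rank theorem, the fibre through almost every $x$ contains a curve of vectors with all entries nonzero.

Finally, $T_{o'o}$ is a sum over the $m^2$ paths from $o$ to $o'$. Their total lags are distinct, and each term is a fixed nonzero multiple of one entry of $x$. So $x\mapsto T_{o'o}$ is injective. □

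### E.2 PROOF OF COROLLARY 1 (EDGE-AND-LAG CONSISTENCY)

We follow the argument of Doob [1949]. The prior is concentrated on admissible networks. Each unit gives a stationary Gaussian sequence whose covariances tend to zero, so it is ergodic. Hence $c(\mathcal N)=(C(n\Delta))_{n\ge0}$ is almost surely a function of the infinite data sequence.

The map $c$ is Borel by (2). By Theorems 1 and 2(a), it sends the admissible networks inside and outside $B$ to disjoint analytic sets. Lusin's separation theorem gives a Borel set $E$ with $\mathbf 1_B(\mathcal N)=\mathbf 1_E(c(\mathcal N))$ for all admissible $\mathcal N$. Thus $\mathbf 1_B$ is almost surely a function of the data. Martingale convergence gives $\Pi(B\mid\mathcal D_J)\to\mathbf 1_B$ under the joint law, and Fubini's theorem completes the proof. □
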